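\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Sharp Thresholds for the Generalization of\\ Multiplicative Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent The noise of Stochastic Gradient Descent (SGD) is often replaced by another noise with the same covariance, on the premise that generalization is unaffected. We determine when this premise holds for the worst-case risk in stochastic convex optimization. We consider gradient descent on a fixed training set that is reweighted at each step by exchangeable random weights with the mean and covariance of a minibatch. For $\beta$-smooth losses and step size $\gamma\le 2/\beta$, all weight laws obey the same risk bound as SGD. For $\gamma\ge(2+\varepsilon)/\beta$, with any fixed $\varepsilon>0$, the risk is governed by a cover time of the weight law, which the covariance does not determine. Beyond this time the algorithm can overfit as much as it can on nonsmooth losses. In particular, there is a smooth convex problem on which minibatch SGD has excess risk $O(n^{-1/2})$, while Gaussian noise with exactly the same covariance gives constant excess risk.
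\end{abstract}
\noindent\textbf{Keywords:} Stochastic Gradient Descent, multiplicative noise, generalization, stochastic convex optimization, algorithmic stability, edge of stability

\section{Introduction}
SGD is valued both for its cheap steps and for the quality of its solutions on unseen data. Given training data $z_1,\dots,z_n$ and the empirical risk $F_n(x)=\frac1n\sum_i f(x,z_i)$, one step can be written as
\begin{align}\label{sgd}
x_{k+1}=x_k-\gamma\nabla F_n(x_k)-\gamma\xi_k,
\end{align}
where $\gamma$ is the step size and $\xi_k$ is the error from sampling a minibatch. Small batches often generalize better than large ones~\cite{keskar}, and this is commonly attributed to the covariance of $\xi_k$~\cite{zhu,wen}. Many analyses therefore replace $\xi_k$ by a Gaussian vector with the same covariance.

Wu et al.~\cite{wu} asked whether the class of the noise distribution matters for generalization once the covariance is fixed. To compare classes they introduced Multiplicative SGD (M-SGD), which we state with a projection step as Algorithm~\ref{alg}. Different laws for the weights give minibatch SGD, full-batch Gradient Descent (GD), and the Gaussian version of~\eqref{sgd}. Their experiments, and those of~\cite{li}, suggest that the class matters little. The risk bound in~\cite{wu} is for online linear regression, where no example is used twice. To our knowledge, the question has remained open for a fixed training set, even with convex losses.

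\medskip
\begin{algorithm}[H]
\caption{M-SGD on a fixed training set}\label{alg}
\textbf{Input}: data $z_1,\dots,z_n$, step size $\gamma$, number of steps $K$, and $x_0=0$.\\
\For{$k=0,1,\dots,K-1$}{
Draw weights $W_k=(w_{1,k},\dots,w_{n,k})$.\\
Set $x_{k+1}=\Pi\big(x_k-\gamma\sum_{i=1}^n w_{i,k}\nabla f(x_k,z_i)\big)$, where $\Pi$ projects onto the unit ball.}
\textbf{Output} $\bar x=\frac1K\sum_{k=0}^{K-1}x_k$.
\end{algorithm}
\medskip

For GD and SGD on convex Lipschitz losses, two regimes are well understood. If the losses are $\beta$-smooth and $\gamma\beta\le2$, the generalization gap is $O(\gamma K/n)$~\cite{hardt}; see also~\cite{nikolakakis,zhang}. Without smoothness the bound acquires a term $\gamma\sqrt K$~\cite{bassily}, and Amir, Koren and Livni~\cite{amir} showed that GD does incur it. Their lower bound has been extended to all full-batch methods~\cite{never}, to low dimension~\cite{schliserman,livni}, and to SGD with several passes~\cite{vansover}. Long horizons are studied in~\cite{burla}. These lower bounds use nonsmooth losses, or versions smoothed at a scale far below the step size. They do not cover Gaussian weights, and they do not say how much smoothness prevents overfitting.

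We answer the question for all exchangeable weight laws, signed or not. The answer involves the product $\gamma\beta$ and a \emph{cover time} $\tau$. Roughly, $\tau$ is the first $k$ such that every example receives a weight of size at least $e^{-k}$ within $k$ steps.
\begin{itemize}
\item If $\gamma\beta\le2$, the first two moments of the weights suffice for the usual risk bound (Theorem~\ref{thm:stable}).
\item If $\gamma\beta$ is a constant above $2$, the algorithm keeps the rate of one-pass SGD, up to a factor $n^{o(1)}$, while $K=o(\tau)$ (Theorem~\ref{thm:early}). It incurs the full nonsmooth term $\gamma\sqrt K$ once $K$ exceeds a constant multiple of $\tau$ (Theorem~\ref{thm:lower}).
\item Minibatch, Dirichlet and Gaussian weights with the covariance of batch size $m$ have cover times of order $(n/m)\log n$, $\sqrt{(n/m)\log n}$ and $\log n$ (Proposition~\ref{prop:cover}).
\end{itemize}
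Theorem~\ref{thm:lower} is the main contribution. It appears to be new even for GD, where it shows that the constant $2$ in~\cite{hardt} is the exact threshold for generalization.

\section{Preliminaries}
We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\mathbb B$ for the closed unit ball of $\R^p$. The letters $c,C$ denote positive absolute constants that may change from line to line, and $a\asymp b$ means $cb\le a\le Cb$. Throughout, $n\ge2$ and $0<\gamma\le1$.

A \emph{problem} consists of a dimension $p$, a loss $f$ and a distribution $Q$. The training data are iid from $Q$. The population risk $F(x)=\E_{z\sim Q}f(x,z)$ is assumed finite, $x^*$ minimizes it over $\mathbb B$, and the excess risk is
\[
\Ex(x)=F(x)-F(x^*).
\]
We work under two assumptions.

\begin{assumption}\label{as:loss}
For every $z$, the function $f(\cdot,z)$ is convex, $1$-Lipschitz and $\beta$-smooth on $\R^p$. The last condition means that its gradient is $\beta$-Lipschitz.
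\end{assumption}

\begin{remark}
Assumption~\ref{as:loss} gives the standard co-coercivity inequality
\begin{align}\label{coco}
\ip{\nabla f(x,z)-\nabla f(y,z)}{x-y}\ge\beta^{-1}|\nabla f(x,z)-\nabla f(y,z)|^2 .
\end{align}
\end{remark}

\begin{assumption}\label{as:w}
The vectors $W_0,W_1,\dots$ are iid copies of $W=(w_1,\dots,w_n)$ and are independent of the data. The coordinates of $W$ are exchangeable, $\sum_iw_i=1$, and $\E|W|^2=1/m$ for some $m\in[1,n]$.
\end{assumption}

\begin{remark}
Assumption~\ref{as:w} implies
\begin{align}\label{moments}
\E w_i=\frac1n,\qquad \E w_i^2=\frac1{mn},\qquad \E w_iw_j=\frac{m-1}{mn(n-1)}\quad(i\ne j).
\end{align}
These are the moments of a minibatch of size $m$, and they define the weight class studied by Bhattacharya and Jiang~\cite{bj}. Two laws with the same $m$ give gradient estimates with the same mean and covariance, at every point and for every training set.
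\end{remark}

For a given $n$ and weight law, $\mathcal R(\gamma,K,\beta)$ denotes the supremum of $\E\,\Ex(\bar x)$ over all problems satisfying Assumption~\ref{as:loss}.

\section{Main Results}
We first define the cover time and compute it in examples. We then give the risk bounds. All proofs are in the Appendix.

\subsection{The Cover Time of the Weights}
The cover time of a weight law is
\begin{align}\label{tau}
\tau=\min\Big\{k\ge1:\ \PP\Big(\min_{1\le i\le n}\ \max_{0\le j<k}|w_{i,j}|\ge e^{-k}\Big)\ge\frac12\Big\}.
\end{align}
The event in~\eqref{tau} increases with $k$. The level $e^{-k}$ appears because, for bounded $\gamma\beta$, a perturbation can grow at most exponentially in the number of steps.

\begin{example}[Minibatch and Gaussian weights]\label{ex:gauss}
Fix an integer $b$ with $m\le b\le n$ and draw a uniform subset $I$ of $b$ indices. Let $\zeta_i$, $i\in I$, be iid standard Gaussian with average $\bar\zeta$. Put $w_i=0$ outside $I$ and
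\[
w_i=\frac1b+\sqrt{\frac{b-m}{mb(b-1)}}\,(\zeta_i-\bar\zeta),\qquad i\in I,
\]
where the second term is zero if $b=m$. The case $b=m$ gives \emph{minibatch weights}, and $b=m=n$ gives GD. The case $b=n$ gives \emph{Gaussian weights}, for which $\xi_k$ in~\eqref{sgd} is Gaussian with the minibatch covariance at $x_k$. Intermediate values describe a large batch with noise added to imitate a small one, as in~\cite{wu}.
\end{example}

\begin{example}[Dirichlet weights]\label{ex:dir}
For $1<m<n$, let $W$ be Dirichlet with all parameters equal to $\alpha=(m-1)/(n-m)$. This choice, taken from~\cite{bj}, gives positive weights satisfying Assumption~\ref{as:w}.
\end{example}

\begin{prop}\label{prop:cover}
Under Assumption~\ref{as:w}, $\frac13\log(n/2)\le\tau\le\lceil n\log 2n\rceil$. For $n\ge C$, the weights of Example~\ref{ex:gauss} have $\tau\asymp(n/b)\log n$. For $n\ge C$ and $2\le m\le\sqrt n$, those of Example~\ref{ex:dir} have $\tau\asymp\sqrt{(n/m)\log n}$.
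\end{prop}

\subsection{Excess Risk Bounds for M-SGD}
\subsubsection{The Stable Regime}
Our first bound uses only the moments~\eqref{moments}.

\begin{theorem}\label{thm:stable}
Under Assumptions~\ref{as:loss} and~\ref{as:w},
\[
\E\,\Ex(\bar x)\le\frac1{2\gamma K}+2\gamma+\frac{5\gamma K}{n}+2\gamma\sqrt{K\Big(1-\frac2{\gamma\beta}\Big)_+}.
\]
\end{theorem}

The last term vanishes when $\gamma\beta\le2$. For example, if $\beta\le2\sqrt n$, then $\gamma=n^{-1/2}$ and $K=n$ give the optimal order $n^{-1/2}$ for every weight law. The proof adapts the stability arguments of~\cite{hardt,bassily,lei}. Negative weights can make a single step expansive, so we argue in mean square.

\subsubsection{The Unstable Regime}
When $\gamma\beta>2$, the last term of Theorem~\ref{thm:stable} can be of order one. Before the cover time, examples that have had almost no weight still act as fresh data, and this term can be avoided.

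\begin{theorem}\label{thm:early}
Let Assumptions~\ref{as:loss} and~\ref{as:w} hold, and suppose $K\log(2+2\gamma\beta)\le\tau-1$. For each integer $r\ge1$ there is an event $\mathcal G$, determined by the weights, such that $\PP(\mathcal G)\ge1-9rK/\tau$ and
\[
\E\big[\Ex(\bar x)\one_{\mathcal G}\big]\le(4n)^{1/r}\Big(\frac1{2\gamma K}+4\gamma+\frac2{\sqrt n}\Big).
\]
For minibatch weights with $K\le n/(2m)$, and with no condition on $\beta$ or $\tau$,
\begin{align}\label{mb}
\E\,\Ex(\bar x)\le\frac1{\gamma K}+8\gamma+\frac4{\sqrt n}.
\end{align}
\end{theorem}

Suppose $\gamma\beta$ is bounded. If $K=o(\tau)$, we may let $r$ grow slowly. Then $\PP(\mathcal G)\to1$ and the leading factor is $n^{o(1)}$. If $K=o(\tau/\log n)$, the factor can be taken to be $e$. A guarantee of the type~\eqref{mb} for SGD with replacement was given in~\cite{koren}.

We now show that after the cover time the last term of Theorem~\ref{thm:stable} is unavoidable.

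\begin{theorem}\label{thm:lower}
Let $0<\varepsilon\le1$, $\gamma\beta\ge2+\varepsilon$ and $K\ge C\varepsilon^{-4}$. There is a problem satisfying Assumption~\ref{as:loss}, of dimension $p\le C\varepsilon^{-2}n^2K^2(K+\log n)$ and depending only on $n,K,\gamma,\varepsilon$, with the following property. For every weight law satisfying Assumption~\ref{as:w} with $\tau\le\varepsilon K/800$,
\[
\PP\Big(\Ex(\bar x)\ge c\,\varepsilon^{5/2}\min\{\gamma\sqrt K,1\}\Big)\ge\frac12 .
\]
The same bound holds for the last iterate $x_K$.
\end{theorem}

The loss has three parts. A small linear term records which examples received weight in the last step. A term common to all examples copies this record into a new block of coordinates at each step. It stretches small squared distances between records by a factor $1+\Theta(\varepsilon)$ per step and leaves a trace in every block. After $O((\tau+\log K)/\varepsilon)$ steps, training sets that differ in one example leave nearly orthogonal traces. The third term charges an example $z$ for the distance to the trajectories that have recorded $z$. It vanishes on the training data and is large on new data.

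Losses that vanish on the training data in this way are used in~\cite{feldman}. Recording the sample in the iterate, and prescribing trajectories before building the loss, are ideas from~\cite{schliserman,livni}. The new ingredients are the gradual amplification, which needs only bounded $\gamma\beta$, and an oscillating coordinate, which lowers the required value to $2+\varepsilon$.

The theorems have three consequences. The first is the exact rate after the cover time.

\begin{coro}\label{cor:rate}
Under the conditions of Theorem~\ref{thm:lower}, if $K\le n^2$ then
\[
c\,\varepsilon^{5/2}\min\Big\{1,\gamma\sqrt K+\frac1{\gamma K}\Big\}\le\mathcal R(\gamma,K,\beta)\le9\min\Big\{1,\gamma\sqrt K+\frac1{\gamma K}\Big\}.
\]
\end{coro}

The second shows that the noise class matters exactly when $\gamma\beta$ exceeds $2$.

\begin{coro}\label{cor:sep}
Fix $\varepsilon\in(0,1]$ and let $n$ be sufficiently large. For an integer $2\le m\le\sqrt n$, take $K=\lfloor n/(2m)\rfloor$ and $\gamma=K^{-1/2}$.
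\begin{enumerate}
\item If $\gamma\beta\le2$, every weight law has $\mathcal R\le C\sqrt{m/n}$.
\item If $\gamma\beta\ge2+\varepsilon$, minibatch weights still have $\mathcal R\le C\sqrt{m/n}$. There is a single problem on which Gaussian and Dirichlet weights with the same $m$ both have $\E\,\Ex(\bar x)\ge c\,\varepsilon^{5/2}$.
\end{enumerate}
\end{coro}

The third shows that retuning the step size does not close the gap.

\begin{coro}\label{cor:steps}
Let $n\ge C$ and $\beta\ge\sqrt n$. Let $K^*$ be the least $K$ for which some $\gamma\in(0,1]$ gives $\mathcal R(\gamma,K,\beta)\le15/\sqrt n$. For minibatch weights with $m=1$ we have $K^*\le n/2$. For Gaussian weights with any $m$,
\[
K^*\asymp\min\{\beta\sqrt n,\ n^2\}.
\]
\end{coro}

\section{Discussion}
For convex losses, matching the covariance of SGD gives its generalization guarantee up to $\gamma\beta=2$, and not beyond. Above that value, what matters is how soon the whole training set has influenced the iterate. In Example~\ref{ex:gauss} this time depends on the number $b$ of gradients computed, and its order does not depend on the batch size $m$ being imitated. The threshold is of some practical interest, since full-batch training of neural networks is observed to run with curvature at or just above $2/\gamma$~\cite{cohen}. Our lower bound is a worst-case statement, however, and does not contradict the experiments in~\cite{wu,li}. As in~\cite{amir,livni}, the hard problem depends on $\gamma$ and $K$.

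Three questions remain. First, our upper and lower bounds depend on $\varepsilon$ as $\varepsilon^{1/2}$ and $\varepsilon^{5/2}$, and we have not found the true exponent. Second, our dimension is polynomial, and we do not know whether the linear dimension available for nonsmooth losses suffices here. Third, Gaussian weights give the Euler scheme for the usual diffusion model of SGD, and our lower bound does not cover the diffusion in continuous time.

\section{Appendix}
\subsection*{Proof of Proposition~\ref{prop:cover}}
\begin{proof}
A union bound over the indices gives
\begin{align}\label{union}
\PP(|w_1|\ge e^{-k})\ge\frac{\log2n}{k}\quad\Longrightarrow\quad\tau\le k .
\end{align}
Since $\max_iw_i\ge1/n$, exchangeability gives $\PP(w_1\ge1/n)\ge1/n$. Thus $\tau\le\lceil n\log2n\rceil$. The event in~\eqref{tau} implies $\sum_{j<k}|W_j|^2\ge ne^{-2k}$, which by Markov's inequality has probability at most $ke^{2k}/n\le e^{3k}/n$. Hence $e^{3\tau}\ge n/2$.

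In Example~\ref{ex:gauss} we have $\PP(w_1\ge1/b)\ge b/(2n)$, so~\eqref{union} applies with $k=\lceil(2n/b)\log2n\rceil$. If $b>n/2$, the general lower bound suffices. If $b\le n/2$, take $k\le\frac n{2b}\log(n/3)$ and let $V$ count the indices missed by the first $k$ subsets. Then $\E V=n(1-b/n)^k\ge ne^{-2bk/n}\ge3$. One subset misses two given indices with probability at most $(1-b/n)^2$, so $\mathrm{Var}\,V\le\E V$. Chebyshev's inequality gives $\PP(V=0)\le1/3$, and therefore $\tau>k$.

In Example~\ref{ex:dir}, write $w_i=G_i/\sum_jG_j$, where the $G_i$ are iid with density $\alpha x^{\alpha-1}e^{-x}/\Gamma(1+\alpha)$. Here $\alpha\asymp m/n$, $1\le n\alpha\le2m$ and $\frac12\le\Gamma(1+\alpha)\le1$. Take $k=\lceil8\sqrt{\alpha^{-1}\log n}\rceil$. For large $n$ we have $\alpha k\le1$ and $k\ge2\log 5m$, so
\[
\PP(w_1\ge e^{-k})\ge\PP\Big(\sum_{j\ge2}G_j\le4m\Big)\,\PP(5me^{-k}\le G_1\le1)\ge\frac12\cdot\frac{\alpha k}{2e^2}\ge\frac{\log2n}k .
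\]
By~\eqref{union}, $\tau\le k$.

For the lower bound, take $1\le k\le\sqrt{\log n/(40\alpha)}$. The sum $\sum_jG_j$ stochastically dominates a standard exponential variable. So with probability at least $7/8$, all $k$ normalizing sums are at least $1/(8k)$. In that case a weight of at least $e^{-k}$ requires a gamma variable of at least $e^{-k}/(8k)$. This has probability at most $2\alpha(k+\log8k+1)\le10\alpha k\le1/2$. Independently for each index, all $k$ gamma variables fall below this level with probability at least $e^{-20\alpha k^2}\ge n^{-1/2}$. The event in~\eqref{tau} thus has probability at most $1/8+e^{-\sqrt n}<1/2$.
\end{proof}

\subsection*{Proofs for the Stable Regime}
The first inequality below is a second-moment computation of the kind used in~\cite{bj}.

\begin{lemma}\label{lem:opt}
For fixed vectors $a_1,\dots,a_n$,
\begin{align}\label{second}
\E\Big|\sum_iw_ia_i\Big|^2\le\frac1n\sum_i|a_i|^2 .
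\end{align}
Moreover, $\E[F_n(\bar x)-F_n(x^*)]\le\frac1{2\gamma K}+\frac\gamma2$.
\end{lemma}
\begin{proof}
By~\eqref{moments}, the symmetric matrix $(\E w_iw_j)$ has nonnegative entries and row sums $1/n$. Expanding the square and using $\ip{a_i}{a_j}\le(|a_i|^2+|a_j|^2)/2$ gives~\eqref{second}. The weighted gradient therefore has conditional mean $\nabla F_n(x_k)$ and conditional second moment at most $1$. Since $\Pi$ is nonexpansive and $F_n$ is convex,
\[
\E|x_{k+1}-x^*|^2\le\E|x_k-x^*|^2-2\gamma\,\E[F_n(x_k)-F_n(x^*)]+\gamma^2 .
\]
Sum over $k$, and use $|x_0-x^*|\le1$ and Jensen's inequality.
\end{proof}

Let $x_k^{(i)}$ and $\bar x^{(i)}$ be obtained with the same weights after replacing $z_i$ by an independent copy. For fixed $i$, write $\Delta_k=x_k-x_k^{(i)}$.

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Put $\kappa=(1-2/(\gamma\beta))_+$. Let $a_j$ be the difference between the $j$-th gradients of the two runs at step $k$, so that $|a_j|\le2$. By~\eqref{second},
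\[
\E|\Delta_{k+1}|^2\le\E|\Delta_k|^2+\frac1n\sum_{j=1}^n\E\big[\gamma^2|a_j|^2-2\gamma\ip{a_j}{\Delta_k}\big].
\]
For $j\ne i$ the bracket is at most $4\gamma^2\kappa$ by~\eqref{coco}. For $j=i$ it is at most $4\gamma^2+4\gamma|\Delta_k|$. Hence $D=\max_{k\le K}(\E|\Delta_k|^2)^{1/2}$ satisfies $D^2\le4\gamma KD/n+4\gamma^2K(\kappa+1/n)$. It follows that
\[
D\le\frac{4\gamma K}n+2\gamma\sqrt{K/n}+2\gamma\sqrt{\kappa K}\le\frac{5\gamma K}n+\gamma+2\gamma\sqrt{\kappa K}.
\]
This holds for every $i$. Since $f$ is $1$-Lipschitz, the same quantity bounds
\[
\E[F(\bar x)-F_n(\bar x)]=\frac1n\sum_i\E[f(\bar x^{(i)},z_i)-f(\bar x,z_i)].
\]
Adding Lemma~\ref{lem:opt} and using $\E F_n(x^*)=F(x^*)$ gives the theorem.
\end{proof}

\subsection*{Proofs for the Unstable Regime: the Upper Bound}
Put $\theta=(2+2\gamma\beta)^{-K}$ and $U=\{i:|w_{i,k}|\le\theta\text{ for all }k<K\}$.

\begin{lemma}\label{lem:fresh}
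Under Assumptions~\ref{as:loss} and~\ref{as:w},
\[
\E\Big[\frac{|U|}n\,\Ex(\bar x)\Big]\le\frac1{2\gamma K}+4\gamma+\frac2{\sqrt n}.
\]
\end{lemma}
\begin{proof}
Fix $i$ and let $\chi_k$ be the indicator that $|w_{i,j}|\le\theta$ for all $j<k$. With $b_j=\nabla f(x_k,z_j)-\nabla f(x_k^{(i)},z_j)$, we have $|b_j|\le\beta|\Delta_k|$ and
\[
|\Delta_{k+1}|\le|\Delta_k|+\gamma\Big|\sum_jw_{j,k}b_j\Big|+2\gamma|w_{i,k}| .
\]
Multiply by $\chi_{k+1}\le\chi_k$ and apply Minkowski's inequality and~\eqref{second}. The numbers $d_k=(\E\chi_k|\Delta_k|^2)^{1/2}$ satisfy $d_{k+1}\le(1+\gamma\beta)d_k+2\gamma\theta$. Thus $d_k\le2\gamma K2^{-K}\le\gamma$ for $k\le K$, and
\begin{align}\label{small}
\E\big[|\bar x-\bar x^{(i)}|\,\one\{i\in U\}\big]\le\gamma .
\end{align}

As in~\cite{carmon}, we subtract a linear term at $x^*$ to obtain a nonnegative loss. Let
\[
\psi(x,z)=f(x,z)-f(x^*,z)-\ip{\nabla f(x^*,z)-\nabla F(x^*)}{x-x^*}.
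\]
For $x\in\mathbb B$, convexity and the optimality of $x^*$ give $\psi(x,z)\ge\ip{\nabla F(x^*)}{x-x^*}\ge0$. Also, $\psi$ is $3$-Lipschitz in $x$ and $\E_z\psi(x,z)=\Ex(x)$. Lemma~\ref{lem:opt} and the bound $\E|\nabla F_n(x^*)-\nabla F(x^*)|\le n^{-1/2}$ give
\[
\frac1n\sum_i\E\,\psi(\bar x,z_i)\le\frac1{2\gamma K}+\frac\gamma2+\frac2{\sqrt n}.
\]
The pair $(\bar x^{(i)},U)$ is independent of $z_i$ and has the same law as $(\bar x,U)$. By nonnegativity and~\eqref{small},
\[
\E\,\psi(\bar x,z_i)\ge\E\big[\psi(\bar x^{(i)},z_i)\one\{i\in U\}\big]-3\gamma=\E\big[\Ex(\bar x)\one\{i\in U\}\big]-3\gamma .
\]
Averaging over $i$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:early}]
For minibatch weights with $K\le n/(2m)$ we always have $|U|\ge n/2$, so Lemma~\ref{lem:fresh} gives~\eqref{mb}. In general, let $\mathcal G=\{|U|/n\ge(4n)^{-1/r}\}$. The risk bound again follows from the lemma. It remains to bound $q=\PP(\mathcal G^c)$, which we may assume positive.

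Let $J=\lceil8r/q\rceil\le9r/q$. Define $U_1,\dots,U_J$ like $U$, from $J$ consecutive blocks of $K$ weight vectors. The number of blocks with $|U_j|/n<(4n)^{-1/r}$ is binomial with mean at least $8r$. By Chebyshev's inequality it is at least $r$ with probability at least $3/4$.

Given their sizes, the $U_j$ are independent uniform subsets, by exchangeability. When at least $r$ of them are small in the above sense, the conditional expectation of $|\bigcap_jU_j|$ is at most $n/(4n)=1/4$. So with probability at least $1/2$, every index receives a weight of size greater than $\theta\ge e^{-(\tau-1)}$ within $JK$ steps. If $JK\le\tau-1$, this contradicts the minimality of $\tau$. Hence $\tau\le JK\le9rK/q$.
\end{proof}

\subsection*{Proofs for the Unstable Regime: the Lower Bound}
We use the following standard facts. If $h$ is convex and $G$-Lipschitz, its Moreau envelope $x\mapsto\min_y\{h(y)+\frac B2|x-y|^2\}$ is convex, $G$-Lipschitz and $B$-smooth. If $g\in\partial h(y)$, the gradient of the envelope at $y+g/B$ is $g$.

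The next two lemmas are versions of known results: smooth convex interpolation~\cite{taylor}, and relative error bounds for random Fourier features~\cite{rahimi,chen}. We prove the forms that we need.

\begin{lemma}\label{lem:interp}
Let $(y_a,g_a,V_a)\in\R^p\times\R^p\times\R$ be a possibly infinite family with $|g_a|\le G$. Suppose that for all $a,b$,
\begin{align}\label{interp}
V_a-V_b+\ip{g_b}{y_b-y_a}-\frac{|g_a-g_b|^2}{2B}\ge0 .
\end{align}
Then there is a convex, $G$-Lipschitz, $B$-smooth function $\Phi$ with $\nabla\Phi(y_a)=g_a$ for all $a$.
\end{lemma}
\begin{proof}
Let $h(y)=\sup_b\{V_b+\ip{g_b}{y-y_b}+|g_b|^2/(2B)\}$. At $y=y_a-g_a/B$, the term indexed by $b$ equals
\[
V_b+\ip{g_b}{y_a-y_b}+\frac{|g_a-g_b|^2-|g_a|^2}{2B}\le V_a-\frac{|g_a|^2}{2B},
\]
with equality for $b=a$. So $h$ is finite, convex and $G$-Lipschitz, and $g_a\in\partial h(y_a-g_a/B)$. Take $\Phi$ to be its Moreau envelope.
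\end{proof}

\begin{lemma}\label{lem:rff}
Let $N\ge1$, $R\ge1$ and $0<\nu<1$. For some $M\le C\nu^{-2}N\log(2NR/\nu)$, there is a map $\phi$ from $\R^N$ to the unit sphere of $\R^{2M}$ such that
\[
1-\nu\le\frac{1-\ip{\phi(v)}{\phi(v')}}{1-e^{-|v-v'|^2/2}}\le1+\nu\qquad\text{whenever }0<|v-v'|\le R .
\]
\end{lemma}
\begin{proof}
Take $\phi(v)=M^{-1/2}(\cos\ip{\zeta_j}v,\sin\ip{\zeta_j}v)_{j\le M}$ with $\zeta_j$ iid $N(0,I_N)$. Write $v-v'=ta$ with $|a|=1$. Then $(1-\ip{\phi(v)}{\phi(v')})/t^2$ is the average over $j$ of
\[
Y_j(t,a)=\frac{1-\cos(t\ip{\zeta_j}a)}{t^2}=\int_0^1(1-s)\ip{\zeta_j}a^2\cos(st\ip{\zeta_j}a)\,ds .
\]
The mean is $\mu(t)=(1-e^{-t^2/2})/t^2\ge\frac13\min\{1,t^{-2}\}$, and $0\le Y_j/\mu\le6+2\ip{\zeta_j}a^2$. By Bernstein's inequality for subexponential variables, for fixed $(t,a)$ the average is within $\nu\mu(t)/2$ of $\mu(t)$, except with probability $2e^{-c\nu^2M}$.

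The integral formula shows that $Y_j$ is $CR(1+|\zeta_j|^3)$-Lipschitz in $(t,a)$ for $t\le R$. So $\mu$ is $CRN^{3/2}$-Lipschitz, and by Markov's inequality so is the average, with probability at least $1/2$. Since $\mu\ge1/(3R^2)$, it suffices to control a net of mesh $c\nu R^{-3}N^{-3/2}$. Such a net has at most $(2NR/\nu)^{CN}$ points, and a union bound finishes the proof.
\end{proof}

We now prescribe the trajectories. Put
\[
\nu=\frac\varepsilon{10},\qquad A=\nu^{-1/2},\qquad B=\frac2{1-3\nu},\qquad Z=\{1,\dots,4n^2\}.
\]
Then $2\le B\le2+9\nu$. We may assume $K\ge C\nu^{-4}$ with $C$ as large as needed.

A \emph{history} is a sequence $\omega=(\omega_0,\dots,\omega_{K-1})$ of vectors in $\R^Z$ with $\sum_j|\omega_j|^2\le1$. Let $\Omega$ be the set of histories, and set $\omega_{-1}=0$. Define $\lambda_t=0$ for integers $t\le1$ and $\lambda_t=\big(\frac12(1+\nu)^{t-2}\big)^{1/2}$ for $t\ge2$. Put
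\[
v_s(\omega)=(\lambda_{s-j}\,\omega_j)_{0\le j<K},\qquad0\le s\le K .
\]
Take $\phi$ from Lemma~\ref{lem:rff} with $N=K|Z|$ and $R=2^K$. This $R$ bounds every distance $|v_s(\omega)-v_s(\omega')|$.

The space $\R^p$ is the orthogonal sum of a line with unit vector $e_0$, a copy of $\R^Z$ with basis $(e_z)_{z\in Z}$, and $K+1$ copies of $\R^{2M}$, called layers $0,\dots,K$. Its dimension is as stated in Theorem~\ref{thm:lower}. Let $u_s(\omega)$ be the unit vector $\phi(v_s(\omega))$ placed in layer $s$. Define
\begin{align*}
y_k(\omega)&=(-1)^k\tfrac A2e_0+\omega_{k-1}+u_k(\omega)+\nu\sum_{s<k}u_s(\omega),&&0\le k\le K,\\
g_k(\omega)&=(-1)^kAe_0+\omega_{k-1}+(1-\nu)u_k(\omega)-u_{k+1}(\omega),&&0\le k<K .
\end{align*}
Since $v_0=v_1=0$, the vectors $y_0$ and $g_0$ do not depend on $\omega$. Direct computation gives
\begin{gather}
y_{k+1}(\omega)=y_k(\omega)-g_k(\omega)+\omega_k,\label{recursion}\\
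|g_k(\omega)|^2\le A^2+3\le2/\nu,\qquad|y_k(\omega)-y_0|^2\le A^2+3+\nu^2K\le2\nu^2K .\label{sizes}
\end{gather}

\begin{lemma}\label{lem:main}
There is a convex, $\sqrt{2/\nu}$-Lipschitz, $B$-smooth function $\Phi$ on $\R^p$ such that $\nabla\Phi(y_k(\omega))=g_k(\omega)$ for all $\omega\in\Omega$ and $0\le k<K$.
\end{lemma}
\begin{proof}
Fix $\omega,\omega'\in\Omega$ and write $D_s=1-\ip{u_s(\omega)}{u_s(\omega')}\ge0$. The definition of $\lambda_t$ gives
\[
|v_{k+1}(\omega)-v_{k+1}(\omega')|^2=(1+\nu)|v_k(\omega)-v_k(\omega')|^2+\tfrac12|\omega_{k-1}-\omega'_{k-1}|^2 .
\]
On $[0,\infty)$ the function $t\mapsto1-e^{-t/2}$ is concave and $\frac12$-Lipschitz, and it vanishes at $0$. By Lemma~\ref{lem:rff}, and since $\nu\le1/10$,
\begin{align}\label{growth}
D_{k+1}\le\frac{(1+\nu)^2}{1-\nu}D_k+\frac{1+\nu}4|\omega_{k-1}-\omega'_{k-1}|^2\le(1+4\nu)D_k+\tfrac12|\omega_{k-1}-\omega'_{k-1}|^2 .
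\end{align}

We apply Lemma~\ref{lem:interp} with values $V_{(k,\omega)}=\frac12|\omega_{k-1}|^2$. Take $b=(k,\omega)$ and $a=(k',\omega')$. Split the left side of~\eqref{interp} as $S_1+S_2+S_3$, according to the line, the space $\R^Z$ together with the values, and the layers.

On the line, $S_1=0$ if $k-k'$ is even, and $S_1=A^2(1-2/B)=3$ if $k-k'$ is odd. On $\R^Z$,
\[
S_2=\Big(\frac12-\frac1{2B}\Big)|\omega_{k-1}-\omega'_{k'-1}|^2\ge\frac14|\omega_{k-1}-\omega'_{k'-1}|^2 .
\]
Let $g,g',y'$ be the layer components of $g_k(\omega),g_{k'}(\omega'),y_{k'}(\omega')$. The inner product of $g$ with $y_k(\omega)$ is $1-\nu$, so
\[
S_3=1-\nu-\ip g{y'}-\frac{|g-g'|^2}{2B}.
\]
There are three cases.

\emph{Case $k'=k$.} Here $\ip g{y'}=(1-\nu)(1-D_k)$ and $|g-g'|^2\le2D_k+2D_{k+1}$. By~\eqref{growth},
\[
S_3\ge\Big(1-\nu-\frac{2+4\nu}B\Big)D_k-\frac{|\omega_{k-1}-\omega'_{k-1}|^2}{2B}\ge6\nu^2D_k-S_2\ge-S_2 .
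\]

\emph{Case $|k-k'|\ge2$.} The vectors $g$ and $g'$ lie in different layers, so $|g-g'|^2\le4$. Layers $k$ and $k+1$ of $y'$ each have norm at most $\nu$, so $\ip g{y'}\le2\nu$. Thus $S_3\ge1-3\nu-2/B=0$.

\emph{Case $|k-k'|=1$.} We have $\ip g{y'}\le1+\nu$ and $|g-g'|^2\le8$. Thus $S_3\ge-2\nu-4/B\ge-3=-S_1$.

In every case $S_1+S_2+S_3\ge0$. The Lipschitz constant comes from~\eqref{sizes}.
\end{proof}

For $z\in Z$, define the nonempty set of histories that record $z$ early:
\[
\Omega_z=\big\{\omega\in\Omega:\ |\omega_j(z)|\ge e^{-\nu K/40}\text{ for some }j\le K/8\big\}.
\]

\begin{lemma}\label{lem:far}
Let $\omega\in\Omega$ satisfy $\omega_j(z)=0$ for all $j$. Let $\bar y$ be a convex combination of $y_0(\omega),\dots,y_K(\omega)$ that puts mass at least $2/5$ on the indices $k\ge K/2$. Then $\bar y$ is at distance at least $\nu\sqrt K/25$ from the convex hull of $\{y_k(\omega'):\omega'\in\Omega_z,\ 0\le k\le K\}$.
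\end{lemma}
\begin{proof}
Let $I$ be the set of integers in $[K/4,K/2)$, so that $|I|\ge K/5$. For $s\in I$ and $\omega'\in\Omega_z$, the bound $\log(1+\nu)\ge4\nu/5$ gives
\[
|v_s(\omega)-v_s(\omega')|^2\ge\tfrac12(1+\nu)^{K/8-2}e^{-\nu K/20}\ge\tfrac13e^{\nu K/20}\ge9 .
\]
By Lemma~\ref{lem:rff}, $\ip{u_s(\omega)}{u_s(\omega')}\le1-(1-\nu)(1-e^{-9/2})\le1/4$.

Put $u=\sum_{s\in I}u_s(\omega)$, which has norm $\sqrt{|I|}$. In $y_k(\omega')$, the coefficients of the vectors $u_s(\omega')$, $s\in I$, are nonnegative and sum to at most $\nu|I|+1$. So $\ip uy\le(\nu|I|+1)/4$ for every $y$ in the convex hull. On the other hand, $\ip u{y_k(\omega)}$ is nonnegative for all $k$ and equals $\nu|I|$ for $k\ge K/2$. Hence $\ip u{\bar y}\ge2\nu|I|/5$. Since $\nu|I|\ge5$, the two bounds differ by at least $\nu|I|/10$. The distance is therefore at least $\nu\sqrt{|I|}/10\ge\nu\sqrt K/25$.
\end{proof}

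\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{The problem.} Let $Q$ be uniform on $Z$, and put
\[
L=\min\Big\{\frac{\sqrt\nu}4,\frac1{2\nu\gamma\sqrt K}\Big\},\qquad\delta=\frac1{\sqrt{8K}},\qquad X_k(\omega)=\gamma L\,(y_k(\omega)-y_0).
\]
By~\eqref{sizes}, every $X_k(\omega)$ lies in $\mathbb B$. Let $\mathcal C_z$ be the closed convex hull of $\{X_k(\omega):\omega\in\Omega_z,\ 0\le k\le K\}$, which contains $0$. Define
\begin{align*}
h_z(x)&=\min_y\Big\{\frac12\dist(y,\mathcal C_z)+\frac\nu{2\gamma}|x-y|^2\Big\},\\
f(x,z)&=\gamma L^2\,\Phi\Big(y_0+\frac x{\gamma L}\Big)-L\delta\ip{e_z}x+h_z(x).
\end{align*}
The loss is convex. Its Lipschitz constant is at most $L(\sqrt{2/\nu}+1)+1/2\le1$, and its smoothness constant is at most $(B+\nu)/\gamma\le(2+\varepsilon)/\gamma\le\beta$. So Assumption~\ref{as:loss} holds. The function $h_z$ is nonnegative and vanishes on $\mathcal C_z$, so its gradient also vanishes there.

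\emph{The trajectory.} Consider three events:
\begin{enumerate}
\item $z_1,\dots,z_n$ are distinct;
\item $\sum_{k<K}|W_k|^2\le8K$;
\item for every $i$ there is $j<3\tau$ with $|w_{i,j}|\ge e^{-\tau}$.
\end{enumerate}
Each fails with probability at most $1/8$. This follows, respectively, from a union bound, from Markov's inequality, and from~\eqref{tau} applied to three independent blocks. From now on assume that all three occur.

Set $\omega_k=\delta\sum_iw_{i,k}e_{z_i}$. The first two events give $\omega\in\Omega$. We have $\tau\le\nu K/80$ by hypothesis, and $\delta\ge e^{-\nu K/80}$ because $K\ge C\nu^{-4}$. Thus $3\tau\le K/8$ and $\delta e^{-\tau}\ge e^{-\nu K/40}$, so $\omega\in\Omega_{z_i}$ for every $i$.

We claim that $x_k=X_k(\omega)$ for all $k\le K$. This is true for $k=0$. If it is true for $k$, then $x_k\in\mathcal C_{z_i}$ for every $i$. Lemma~\ref{lem:main} and $\sum_iw_{i,k}=1$ then give
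\[
\sum_iw_{i,k}\nabla f(x_k,z_i)=L\,(g_k(\omega)-\omega_k).
\]
By~\eqref{recursion} the step leads to $X_{k+1}(\omega)\in\mathbb B$, and the projection has no effect. This proves the claim.

\emph{The risk.} Let $\hat x$ be $\bar x$ or $x_K$. Both put mass at least $2/5$ on the iterates with $k\ge K/2$. For each $z$ outside the training set, Lemma~\ref{lem:far} gives
\[
\dist(\hat x,\mathcal C_z)\ge\rho:=\frac{\gamma L\nu\sqrt K}{25}=\min\Big\{\frac{\nu^{3/2}\gamma\sqrt K}{100},\frac1{50}\Big\}.
\]
Every $y$ is then at distance at least $\rho/2$ from $\hat x$ or from $\mathcal C_z$. Hence
\[
h_z(\hat x)\ge H:=\min\Big\{\frac\rho4,\frac{\nu\rho^2}{8\gamma}\Big\}.
\]
These $z$ have total probability at least $1/2$.

The function $f(\cdot,z)-h_z$ is convex, with gradient $L(g_0-\delta e_z)$ at $0$. For every $k$ and $z$,
\[
\ip{L(g_0-\delta e_z)}{X_k(\omega)}=\gamma L^2\ip{g_0-\delta e_z}{y_k(\omega)-y_0}\ge-\gamma L^2(A^2+3)\ge-\frac{2\gamma L^2}\nu .
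\]
Here the line contributes at least $-A^2$, and each of $\R^Z$, layer $0$ and layer $1$ contributes at least $-1$. The same bound holds for $\hat x$ by linearity. Since $h_z(0)=0$,
\[
\Ex(\hat x)\ge F(\hat x)-F(0)\ge\frac H2-\frac{2\gamma L^2}\nu .
\]
Now $H=\min\{\gamma L\nu\sqrt K/100,\ \gamma L^2\nu^3K/5000\}$. This is at least $8\gamma L^2/\nu$, because $L\le1$ and $K\ge C\nu^{-4}$. So $\Ex(\hat x)\ge H/4$. Finally, $\gamma\le1$ and $K\ge C\nu^{-4}$ give $\rho/\gamma\ge1/50$. Therefore
\[
H\ge\frac{\nu\rho}{400}\ge c\,\varepsilon^{5/2}\min\{\gamma\sqrt K,1\}.\qedhere
\]
\end{proof}

\subsection*{Proofs of the Corollaries}
Take $p=1$ and $f(x,z)=-ax$ with $a=\min\{1,1/(2\gamma K)\}$. The weights sum to one, so $x_k=k\gamma a\le1/2$, while $x^*=1$. For every weight law and every $\beta$, this gives
\begin{align}\label{linear}
\mathcal R(\gamma,K,\beta)\ge\min\Big\{\frac12,\frac1{4\gamma K}\Big\}.
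\end{align}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The lower bound combines Theorem~\ref{thm:lower} with~\eqref{linear}. For the upper bound, use Theorem~\ref{thm:stable}, the inequalities $\gamma\le\gamma\sqrt K$ and $\gamma K/n\le\gamma\sqrt K$, and the trivial bound $\Ex\le2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
The upper bounds follow from Theorem~\ref{thm:stable} and~\eqref{mb}. By Proposition~\ref{prop:cover}, Gaussian and Dirichlet weights both have $\tau/K\le C\sqrt{m\log n/n}$, which tends to $0$. So Theorem~\ref{thm:lower} applies to both, with $\gamma\sqrt K=1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:steps}]
For minibatch weights, use~\eqref{mb} with $\gamma=n^{-1/2}$ and $K=\lfloor n/2\rfloor$. For Gaussian weights, Theorem~\ref{thm:stable} gives $\mathcal R\le15/\sqrt n$ at both $(\gamma,K)=(1/\beta,\lceil\beta\sqrt n\rceil)$ and $(\gamma,K)=(n^{-3/2},n^2)$.

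Conversely, suppose $\mathcal R\le15/\sqrt n$. By~\eqref{linear}, $K\ge\gamma K\ge\sqrt n/60$. If $\gamma\beta<3$, then $K\ge\beta\sqrt n/180$. Otherwise Theorem~\ref{thm:lower} applies with $\varepsilon=1$, because $\tau\le C\log n$ and $n$ is large. It forces $\gamma\sqrt K\le C/\sqrt n$. Hence $\sqrt K=\gamma K/(\gamma\sqrt K)\ge cn$.
\end{proof}
\end{document}
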